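# The Cost of "Stock More" Rules for Learning Consumer Tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a firm lose if it experiments only by offering more than it would offer myopically? We study this question in the Hotelling model of Ulu, Honhon, and Alptekinoğlu (2012). We assume at least four consumer locations, a fixed market size, $T$ undiscounted periods, and a Dirichlet prior with parameters at least one, possibly shifted to give each location a small minimum share. An unrestricted firm has polylogarithmic Bayesian regret. A firm whose assortment must be *at least as informative* as the myopic one also has polylogarithmic regret if a product serving several locations is never strictly needed. Otherwise its least regret is $T^{1/3+o(1)}$. A firm that must only offer *at least as many products* as the myopic assortment can achieve $T^{2/9+o(1)}$, provided the parameters are generic and the minimum share is positive. The exponent $2/9$ cannot be improved when three consecutive locations are close and fixed costs are small. In that case the Bayes-optimal firm offers fewer products than the myopic assortment in $T^{1/2+o(1)}$ periods on average.

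*Subject classifications:* product assortment; product variety; Bayesian learning; regret.

## 1. Introduction

A newsvendor who learns from censored sales should stock at least the myopic quantity (Harpaz et al. 1982, Ding et al. 2002). This advice costs nothing to follow, because an optimal policy already follows it. Ulu et al. (2012) prove a counterpart for assortments: the optimal assortment cannot be less informative than the myopic one. They also show that a strictly more informative assortment has at least as many products.

Informativeness is only a partial order, and they give a two-period example in which the optimal and myopic assortments are incomparable. The gain from deviating in that example is about 2%. A manager might therefore adopt one of two simple rules: always offer something at least as informative as the myopic assortment, or always offer at least as many products. We ask how much these rules cost when the firm is otherwise optimal.

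We make three contributions. First, we bound the trade-off between regret and departures from the myopic assortment for every policy (Theorem 1). Second, we obtain the exponents $1/3$ and $2/9$ for the two rules, under the conditions in the abstract (Theorem 2). Third, we show that when incomparable assortments compete in a sense defined below, the optimal firm uses them about as often as it explores at all, up to subpolynomial factors (Corollary 1).

The intuition for $2/9$ is as follows. Suppose that $a$ and $b$ are almost equally profitable and that $b$ has fewer products. The firm may test $b$ only while $b$ looks better. It can arrange this by ceasing to offer $a$ after a run of poor sales. If it allows itself $R$ tests of $b$ per test of $a$, this imbalance costs about $R$. With probability about $R^{-1/2}$, however, no poor run arrives in time, and the firm must buy its information at a cost of about $T^{1/3}$. The two costs balance at $R=T^{2/9}$.

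Several literatures are related. Besbes and Muharremoglu (2013) and Besbes et al. (2022) quantify the effects of censoring and myopia for the newsvendor, whose actions are completely ordered by informativeness. Polylogarithmic Bayesian regret under smooth priors goes back to Lai (1987), and we claim no novelty for the unrestricted rate. A cube-root cost of paid sampling is familiar from sequential testing (Chernoff 1961). Our hidden pairs are related to the observability conditions of partial monitoring (Bartók et al. 2014), where the available actions do not depend on beliefs.

Beliefs do constrain actions in incentivized exploration, where a planner withholds information (Kremer et al. 2014, Sellke and Slivkins 2021) or pays agents to deviate (Frazier et al. 2014). Trapping a greedy learner with an unlucky sample is an established idea (Banihashem et al. 2023). Here the learner sees all its data, can pay to escape the trap, and can steer its own beliefs. We know of no earlier bound on the cost of either rule.

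We present the choice model in §2, single-period results in §3, and the learning problem in §4. We derive the cost of the rules in §5 and conclude in §6.

## 2. Consumer Choice Model

We use the model and the assortment set of Ulu et al. (2012). Consumers have locations $y_1<\dots<y_N$, with $N\ge4$, and unknown shares $\theta=(\theta_1,\dots,\theta_N)$. We refer to locations by their indices and write $\theta(S)=\sum_{j\in S}\theta_j$. In each period $m$ consumers arrive independently.

An assortment $a$ consists of $|a|$ disjoint intervals of locations, one for each product. The product $[j,k]$ earns the unit margin
$$A-\tfrac d2(y_k-y_j),$$
where $A>0$ is the reservation price less the unit cost and $d>0$ is the transportation cost. Each product costs $f>0$ per period.

Let $g_a(j)$ be the margin earned at location $j$, or zero if $j$ is uncovered. With $\phi=f/m$, profit per consumer is
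$$r_a(\theta)=g_a\cdot\theta-\phi|a|,\qquad r^*(\theta)=\max_a r_a(\theta).$$
We call $\frac d2(y_{j+1}-y_j)$ a *gap*, and let $\gamma$ be the smallest gap.

The partition $P(a)$ has one cell for each product and one for the uncovered locations, if there are any. Sales reveal the number of consumers in each cell. An assortment is *at least as informative* as another if its partition is a refinement of the other's. The *full* assortment has $N$ singleton products.

The prior is
$$\theta=\varepsilon\mathbf 1+(1-N\varepsilon)\vartheta,\qquad \vartheta\sim\text{Dirichlet}(\alpha),\qquad \alpha_j\ge1,\quad 0\le\varepsilon<1/N.$$
Its support is $\Theta$, and its density is bounded. The case $\varepsilon=0$ is the Dirichlet prior of Ulu et al.

## 3. Single-Period Problem

**Definition 1.** Assortment $b$ is *hidden from* $a$ if $g_b$ is nonconstant on some cell of $P(a)$.

The *overlap graph* of $(a,b)$ is the bipartite graph whose vertices are the cells of $P(a)$ and $P(b)$, with an edge for each nonempty intersection.

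**Definition 2.** The pair $(a,b)$ is a *crossing* if each is hidden from the other, the overlap graph is a forest, and $a,b$ are the only optimal assortments at some interior point of $\Theta$.

The two assortments in a crossing are incomparable in informativeness.

**Example 1.** Let $N=4$, $a=([1,2])$, and $b=([2,2])$. The partitions are $\{12,34\}$ and $\{2,134\}$. Each assortment is hidden from the other, and the overlap graph is a path.

**Lemma 1.**

(a) *If $\gamma\ge\min\{A/2,A-\phi\}$, then at every $\theta$ some assortment of singletons is optimal.*

(b) *Otherwise a crossing exists for all sufficiently small $\varepsilon\ge0$.*

(c) *If two consecutive gaps are smaller than $A/2$ and $\phi\le\gamma/6$, then a crossing with $|a|>|b|$ exists for all sufficiently small $\varepsilon\ge0$.*

**Proof.** (a) If $\gamma\ge A-\phi$, a product covering several locations earns no positive profit and can be dropped. If $\gamma\ge A/2$, the same is true of a product covering three or more. A product covering two then has margin at most $A/2$ and can be replaced by a singleton at its heavier location.

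For (b) and (c), we construct a point supported on an interval of locations at which exactly two assortments are optimal. Optimal products lie within this interval, since others can be shortened or dropped. The profit difference will be nonconstant on the corresponding face of the simplex. Hence the tie persists, with all other assortments strictly worse, at nearby points of full support.

(b) Label three consecutive locations $1,2,3$, reflecting the line if necessary, so that their gaps are $h=\gamma$ and $h'\ge h$. Let $g=A-h$, so $g>\max\{h,\phi\}$. Put
$$(\theta_1,\theta_2,\theta_3)=(hq/A,\ gq/A,\ 1-q),$$
where $q$ is slightly below $\min\{1,\phi/h\}$, $gq>\phi$, and $A(1-q)\ne\phi$.

On locations $1,2$, the best choices are exactly $[1,2]$ and $[2,2]$, each earning $gq-\phi$. Add $[3,3]$ to both if it is profitable, and call the results $a$ and $b$. Both earn $A-hq-\phi-\ell$, where $\ell=\min\{A(1-q),\phi\}$.

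We claim that $h(1-hq/A)>\ell$. If $\phi\le hA/(A+h)$, the left side exceeds $h(1-\phi/A)\ge\phi$. Otherwise we may take $q>A/(A+h)$, and the left side exceeds $A(1-q)$.

The product $[1,1]$ is unprofitable. The remaining candidates, $[2,3]$ and $[1,3]$, earn $A-hq-\phi-h'(1-hq/A)$ and $A-h-h'-\phi$. By the claim, both are strictly worse than $a$ and $b$. Because $N\ge4$, the set $S$ left uncovered by $a$ is nonempty. Apart from a possible common cell, the partitions are $\{\{1,2\},S\}$ and $\{\{2\},S\cup\{1\}\}$. This is a crossing.

(c) Label the three locations $1,2,3$, with gaps $h,h'<A/2$. For small $\eta\ge0$, choose
$$\frac\phi A<\theta_2<\frac\phi A\min\Big\{\frac{A-h}{h},\frac{A-h'}{h'}\Big\},\qquad
\theta_1=\frac{\phi-\eta}{h}-\theta_2,\qquad \theta_3=\frac{h'\theta_2+\eta}{A-h'}.$$
Then $\theta_1>\phi/A>\theta_3$. On this triple, the best assortment of singletons is therefore $([1,1],[2,2])$. Both $([1,1],[2,3])$ and $([1,2])$ beat it by exactly $\eta$. At $\eta=0$, the advantage of $[1,3]$ over it is
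$$(A-h-h')\theta_3-h'\phi/h<h'(\theta_2-\phi/h)<0.$$
Thus, for small $\eta>0$, these two assortments are the only optimal choices on the triple.

Put the remaining mass on a location $k$ adjacent to the triple. Then $\theta_k>1-3\phi/(2\gamma)\ge3/4$. An assortment without the product $[k,k]$ earns at most $A-\gamma\theta_k<A-4\phi$, which is less than four singletons earn. Adding $[k,k]$ to our two assortments gives a crossing. Its overlap graph is a path together with one isolated edge. ∎

We call the parameters *generic* if the distances $y_k-y_j$, $j<k$, are distinct and $f$ avoids the finite set identified in the next proof. Almost all parameters are generic.

**Lemma 2.** *Let the parameters be generic. Suppose $r_b-r_a$ is nonconstant, and $a,b$ are both optimal on a relatively open piece of the hyperplane $r_a=r_b$ in $\Theta$. If $|a|>|b|$ and $b$ is hidden from $a$, then some product of $b$ covers locations $j,j+1$ with $g_a(j)\ne g_a(j+1)$.*

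**Proof.** Discard the products common to $a$ and $b$, and group the rest into connected components under overlap. Replacing the products of $a$ in component $i$ by those of $b$ changes profit by $\delta_i\cdot\theta-\phi k_i$. Here $k_i$ is an integer and $\delta_i$ is supported on the component. Products in optimal assortments have positive margins, so $\delta_i$ is nonzero at the component's leftmost location. Since both assortments are optimal, each such change vanishes on the tie hyperplane.

If there are two or more components, the first two changes are proportional. For some $\beta\ne0$,
$$\delta_1-\beta\delta_2=\phi(k_1-\beta k_2)\mathbf 1.$$
The supports of $\delta_1$ and $\delta_2$ are disjoint, so this equation determines $\beta$ and then $\phi$. We exclude the finitely many values of $f$ that arise in this way. There is then a single component.

Suppose $g_a$ is constant on every product of $b$. If the component contains no product of $b$, it is one product of $a$, and $b$ is not hidden from $a$. Otherwise, since $|a|>|b|$, some product $I$ of $b$ meets two products of $a$. These have equal widths, so they are singletons, and every location of $I$ is a singleton of $a$. The component then consists of $I$ and these singletons. Again $b$ is not hidden from $a$, a contradiction. ∎

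## 4. Multiperiod Model with Learning

### 4.1. Rules and Regret

A policy chooses assortments $a_1,\dots,a_T$ using past sales. Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(r^*(\theta)-r_{a_t}(\theta)\big).$$
Maximizing expected profit is equivalent to minimizing regret. Let $\bar\theta$ be the current posterior mean. An assortment is *myopic* if it maximizes $r_e(\bar\theta)$ over all assortments $e$.

**Definition 3.** A policy obeys the *informativeness rule* if it always offers an assortment at least as informative as some myopic assortment. It obeys the *variety rule* if it always offers at least as many products as some myopic assortment.

Let $R_T^*$, $R_T^I$, and $R_T^V$ be the least regrets under no rule, the informativeness rule, and the variety rule. Because a myopic assortment maximizes conditional expected profit, two facts are immediate.

- **(M1)** Along the histories of any policy, any selection of myopic assortments has regret at most that of the policy.
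- **(M2)** From a stopping time onward, acting myopically is at least as good as committing to an assortment chosen at that time.

Throughout, $T$ is large and
$$L=\log T,\qquad \Lambda=\lceil e^{\sqrt L}\rceil,\qquad H=L^{3/8}.$$
Thus $\Lambda$ dominates every power of $L$, and $e^{-H^2/C}=o(1/\Lambda)$. The quantities $\Lambda$, $e^{CH^2}$, and $L^{C\sqrt L}$ are all $T^{o(1)}$. Constants $C$, and those implicit in $O$ and $\lesssim$, do not depend on $T$ or the policy. A probability is *negligible* if it is $O(T^{-k})$ for every $k$.

### 4.2. Updating Beliefs on Consumer Tastes

For each assortment $e$, draw a *stack* $X_1^e,\dots,X_T^e$ of taste-frequency vectors of $m$ consumers. All these vectors are independent given $\theta$. The $i$th offer of $e$ reveals $X_i^e(S)$ for $S\in P(e)$. Let $t_e$ count the past offers of $e$, and let $\hat\theta^e$ be the average of the first $t_e$ entries of its stack.

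Let $G_1$ be the event that, for every stack, every $i$, and every set $S$, the average of the first $i$ entries on $S$ is within $L/\sqrt i$ of $\theta(S)$. By Hoeffding's inequality, $G_1^c$ is negligible uniformly in $\theta$. Define the confidence set
$$\mathcal C=\{\theta'\in\Theta:\ |\theta'(S)-\hat\theta^e(S)|\le L/\sqrt{t_e}\ \text{ whenever } t_e\ge1,\ S\in P(e)\}.$$

Let $G$ be the event that $G_1$ holds and the posterior mass outside $\mathcal C$ is at most $T^{-3}$ at all times. At each time this mass has expectation at most $\mathbb P(G_1^c)$. By Markov's inequality and a union bound, $G^c$ is negligible under the prior. On $G$,
$$|\bar\theta(S)-\theta(S)|\le 3L/\sqrt{t_e}\qquad(S\in P(e)).\tag{1}$$

The rules depend on the exact posterior mean, so we need a finer estimate. The next lemma allows other directions of $\theta$ to remain unlearned.

**Lemma 3.** *Let $\mathcal J$ partition the locations, and let $\mathcal S$ be a set of assortments whose cells are unions of members of $\mathcal J$. Let $K$ count past offers outside $\mathcal S$, and put $\delta=\min_{J\in\mathcal J}\vartheta(J)$. Suppose that $G$ holds, $\varepsilon+\delta\gtrsim1$, and $|\vartheta'(J)-\vartheta(J)|\le\vartheta(J)/4$ for all $\theta'\in\mathcal C$ and $J\in\mathcal J$. Then, for bounded numbers $v(J)$ summing to zero, extended additively,*
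$$\sum_{e\in\mathcal S}t_e\sum_{S\in P(e)}\big(\hat\theta^e(S)-\bar\theta(S)\big)\frac{v(S)}{\theta(S)}=O\big(L^2+L\sqrt K+1/\delta\big).$$

**Proof.** Parametrize $\theta'$ by the masses $p_J=\vartheta'(J)$ and the proportions within each $J$. Under the prior, $p$ is Dirichlet and is independent of these proportions. Let $\partial$ be the constant-direction derivative in $p$ for which $\partial\theta'(J)=v(J)$.

Choose a smooth cutoff $\chi(p)$ that equals one on $\mathcal C$, is supported where $|p_J-\vartheta(J)|\le\vartheta(J)/2$ for all $J$, and has gradient $O(1/\delta)$. On its support, the prior's log-density has derivative $O(1/\delta)$, and $|\partial\theta'_j|\lesssim\theta'_j$.

Let $\mathcal L$ be the log-likelihood. Integration by parts shows that the posterior expectation of $\chi\,\partial\mathcal L$ is $O(1/\delta)$. Since $\sum_{S\in P(e)}\partial\theta'(S)=0$,
$$\partial\mathcal L=m\sum_e t_e\sum_{S\in P(e)}\big(\hat\theta^e(S)-\theta'(S)\big)\frac{\partial\theta'(S)}{\theta'(S)}.$$
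This is $O(T)$ on the support of $\chi$, so the complement of $\mathcal C$ contributes $O(T^{-2})$.

On $\mathcal C$, the terms with $e\notin\mathcal S$ total $O(L\sqrt K)$. For $e\in\mathcal S$ we have $\partial\theta'(S)=v(S)$, and replacing the denominator by $\theta(S)$ costs $O(t_e(L/\sqrt{t_e})^2)=O(L^2)$. What remains is affine in $\theta'$. Restoring the complement of $\mathcal C$ and taking its posterior expectation gives the result. ∎

We also use standard estimates for random walks.

**Lemma 4.** *Let $Z(i)$ be a random walk with mean-zero increments bounded by a constant. Then*

(a) $\mathbb P\big(|Z(i)|>\tfrac H2(i+n)/\sqrt n\text{ for some }i\big)\le2e^{-H^2/C}$ *for every $n\ge1$.*

*If the increment variance is also bounded below and $k$ is large, then*

(b) $\mathbb P(\max_{i\le k}Z(i)<y)\lesssim y/\sqrt k$ *for $y\ge1$;*

(c) $\mathbb P(\min_{i\le k}Z(i)>-y,\ Z(k)\ge2\sqrt k)\gtrsim y/\sqrt k$ *for $1\le y\le\sqrt k$.*

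**Proof.** (a) Apply the maximal inequality to the supermartingales $\exp(\pm uZ(i)-Cu^2i)$, with $u$ a small multiple of $H/\sqrt n$.

(b) We may assume $y\le\sqrt k$. By optional stopping, the walk leaves $(-\sqrt k,y)$ at the bottom with probability $O(y/\sqrt k)$, and its expected exit time is $O(y\sqrt k)$. Apply Markov's inequality to the exit time.

(c) The walk leaves $(-y,C\sqrt k)$ at the top with probability $\gtrsim y/\sqrt k$. For large $C$, Kolmogorov's inequality then keeps it positive for $k$ more steps with probability at least $1/2$. This bounds the probability of the first event. The second has probability $\gtrsim1$ by the Berry–Esseen theorem. Both events are increasing in the increments, so Harris's inequality makes them positively correlated. ∎

### 4.3. Regret and Departures from the Myopic Assortment

Let $V_{ab}$ be the expected number of periods in which $b$ is offered while $a$ is the unique myopic assortment.

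**Theorem 1.** *Let $(a,b)$ be a crossing. Fix $2/3\le\nu<1$ and $1/3\le\mu<\nu$, and put $n=\lceil T^\nu\rceil$, $s=\lceil T^\mu\rceil$, and $\lambda=n^{3/2}/T$. Uniformly over all policies,*

(a) $\lambda\,\mathrm{Reg}+V_{ab}+V_{ba}\ge T^{-o(1)}\sqrt n$;

(b) $\lambda\,\mathrm{Reg}+V_{ab}\ge T^{-o(1)}\min\{\sqrt s,\ \lambda n/s\}$.

**Proof.** Write $D=r_b-r_a$, $M=D(\bar\theta)$, and $\sigma=n^{-1/2}$. Since $a$ is hidden from $b$, some direction $w$ moves mass between two locations in one cell of $P(b)$ and changes $D$. Scale it so that $D(\theta+xw)=D(\theta)+x$. Sales of $b$ have the same law all along such a line.

Choose a small compact neighborhood
$$U=\{\theta^0+xw:\theta^0\in U_0,\ |x|\le x_0\}$$
in the interior of $\Theta$, where $U_0$ lies in the hyperplane $D=0$. We choose it so that every other assortment loses at least a constant on $U$. The prior density is bounded below on $U$.

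Let $K$ count offers other than $a,b$, and let $B$ count offers of $b$ made while $M<0$. For part (a), let $B$ also count offers of $a$ made while $M>0$. Using the final counts, define
$$W=K+B+\lambda\sum_t\big(r^*(\theta)-r_{a_t}(\theta)\big)+T\mathbf 1_{G^c}.$$

A period counted by $B$ either contributes to a $V$ term or has a third assortment among its myopic choices. By (M1), the expected number of periods of the latter kind, on $\{\theta\in U\}$, is $O(\mathrm{Reg})$. The same holds for $K$. Hence $\mathbb E[W;\theta\in U]$ is at most a constant times the left side of the claimed inequality, plus $o(1)$. It therefore suffices to bound
$$I=\int_{-x_0}^{x_0}\mathbb E_{\theta^0+xw}[W]\,dx$$
from below, uniformly in $\theta^0$. We call the part of this line with $\sigma/(2L)\le x\le\sigma/L$ the *test interval*.

*Step 1: The posterior mean.* The components of the overlap graph partition the locations. For $e\in\{a,b\}$, let $\bar g_e$ be the $\theta$-weighted average of $g_e$ on each component. Put
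$$\psi_e=g_e-\bar g_e,\qquad \omega=\bar g_b-\bar g_a,$$
$$Z_e(i)=\sum_{l\le i}\psi_e\cdot X^e_l,\qquad \Omega_e(i)=\sum_{l\le i}\omega\cdot(X^e_l-\theta).$$
These walks have mean zero. Since each assortment is hidden from the other, the increments of $Z_a$ and $Z_b$ have variances bounded below on $U$.

Let $\mathcal J$ consist of the nonempty intersections of cells. In a forest, the mass of each edge is a signed sum of cell masses. Thus Lemma 3 applies on $G$, with $\mathcal S=\{a,b\}$ and $\delta\gtrsim1$, whenever $t_a,t_b\ge T^{1/3}$.

Any prescribed cell sums for $v$ can be realized if their totals on the two sides of each component agree: route them along a spanning tree. We use three choices:

- sums $\theta(S)\psi_a(S)$ on $P(a)$ and zero on $P(b)$;
- the same choice with $a,b$ exchanged;
- $v(J)=\theta(J)(\omega(J)-\omega\cdot\theta)$.

They determine $\psi_a\cdot\bar\theta$, $\psi_b\cdot\bar\theta$, and $\omega\cdot\bar\theta$, respectively. Since $g_b-g_a=\psi_b-\psi_a+\omega$, we obtain
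$$M=D(\theta)+\frac{Z_b(t_b)}{t_b}-\frac{Z_a(t_a)}{t_a}+\frac{\Omega_a(t_a)+\Omega_b(t_b)}{t_a+t_b}
+O\Big(\frac{L^2+L\sqrt K}{\min\{t_a,t_b\}}\Big).\tag{2}$$

*Step 2: Change of measure.* Suppose an event $E$ is decided by a stopping time at which $t_a+K\lesssim k$. For $\theta,\theta+xw\in U$ and $|x|\le2/(L\sqrt k)$,
$$\mathbb P_{\theta+xw}(E)\gtrsim\mathbb P_\theta(E)-\mathbb P_\theta(G_1^c).\tag{3}$$
Indeed, offers of $b$ contribute nothing to the log-likelihood ratio. When the confidence bounds for $\theta$ hold, the other offers contribute at least $-C(|x|L\sqrt k+x^2k)\ge-C'$.

*Step 3: A trap.* Fix $\theta$ in the test interval. In this step we also allow $s=n$. Consider the following events, each of which concerns only one stack.

- $F_a$: $|Z_a(i)|,|\Omega_a(i)|\le H\sigma(i+n)$ for all $i$, and $Z_a(i)\ge\sqrt i/\Lambda$ for $s\le i<n$.
- $F_b$: $|Z_b(n)|,|\Omega_b(n)|\le H\sqrt n$.
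- $F_b'$: $Z_b(i)-Z_b(n)\le-31H\sqrt n$ and $|\Omega_b(i)-\Omega_b(n)|\le2H\sqrt n$ for $2n\le i\le3n$.

We have $\mathbb P_\theta(F_b)=1-o(1)$. The event $F_b'$ depends only on entries of the $b$ stack after the $n$th, and $\mathbb P_\theta(F_b')\ge T^{-o(1)}$. To see this, draw entries $n+1,\dots,2n$ from the shares $\theta_j(1-C_1H\sigma\psi_b(j))$. Choose the bounded number $C_1$ so that their total drift in $Z_b$ is $-40H\sqrt n$. They add no drift to $\Omega_b$, since $\sum_j\theta_j\psi_b(j)\omega(j)=0$. Under this law $F_b'$ has probability $1-o(1)$, and the relative entropy from the original law is $O(H^2)$. The data-processing inequality gives $\mathbb P_\theta(F_b')\ge e^{-CH^2}$.

Suppose $t_a$ reaches $s$ before $t_b$ reaches $n$, and all three events hold. We claim that
$$W\ge n/\Lambda^3,\quad\text{or at some time } s\le t_a<n\text{ and }K\ge t_a/\Lambda^3.\tag{4}$$
If neither alternative holds, then $G$ holds and $K<\min\{t_a,n\}/\Lambda^3$ whenever $t_a\ge s$.

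Consider a time with $2n\le t_b\le3n$. The first, second, and fourth terms of (2) sum to at most $-7H\sigma$. If $t_a\ge n$, the third is at most $2H\sigma$ and the error is $o(\sigma)$. If $t_a<n$, the third is at most $-1/(\Lambda\sqrt{t_a})$ and dominates the error. In both cases $M<0$.

Consequently, if $b$ is offered at least $3n$ times, then $B\ge n$. Otherwise the regret term in $W$ is at least $\lambda(T-3n)\sigma/(2L)\ge n/(4L)$. Either conclusion contradicts $W<n/\Lambda^3$, which proves (4).

*Step 4: Proof of (a).* Stop when one of $t_a,t_b,K$ first reaches $n$. Under $\theta^0$, one of these three outcomes has probability at least $1/3$. By (3), it has probability $\gtrsim1$ for all $|x|\le\sigma/L$.

If this outcome is $K=n$, then $I\gtrsim\sqrt n/L$. If it is $t_a=n$, use Step 3 with $s=n$. Then $F_a\cap F_b$ has probability $1-o(1)$ by Lemma 4(a), and $F_b'$ is independent of these events and of the outcome. The second alternative in (4) is impossible. So $W\ge n/\Lambda^3$ with probability $T^{-o(1)}$ throughout the test interval, giving $I\ge T^{-o(1)}\sqrt n$. If the outcome is $t_b=n$, exchange $a$ and $b$ in Step 3 and use negative $x$.

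*Step 5: Proof of (b).* Stop when $t_a=s$, $t_b=n$, or $K=s$ first occurs.

Suppose $K=s$ comes first with probability at least $1/L$ at some point of the test interval. Applying (3) over $|x|\le1/(L\sqrt s)$ gives $I\gtrsim\sqrt s/L^2$.

Suppose instead that $t_b=n$ comes first with probability at least $1/L$ at some such point. Apply (3) over $-1/(L\sqrt s)\le x\le-1/(2L\sqrt s)$. Each offer of $b$ there loses $|x|$, so $I\gtrsim\lambda n/(L^3s)$.

In the remaining case, the event $E_0$ that $t_a=s$ comes first has probability $1-o(1)$ throughout the test interval. By the Berry–Esseen theorem, $E_0\cap F_b\cap\{Z_a(s)\ge\sqrt s\}$ has probability $\gtrsim1$. This event involves no entry of the $a$ stack after the $s$th.

Put $s_j=s\Lambda^j$. Given $Z_a(s_j)\ge\sqrt{s_j}$, Lemma 4(c) shows that, with probability $\gtrsim\Lambda^{-1/2}$,
$$Z_a(i)\ge\sqrt{s_j}/2\ge\sqrt i/\Lambda\quad(s_j\le i\le s_{j+1}),\qquad Z_a(s_{j+1})\ge\sqrt{s_{j+1}}.$$
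Let $q=O(\sqrt L)$ be the last index with $s_q\le n/\Lambda$. The first $q$ stages all succeed with probability at least $(s/n)^{1/2}T^{-o(1)}$. The next two carry the walk past $n$ and succeed with conditional probability $\gtrsim1/\Lambda$.

The increments of $Z_a$ and $\Omega_a$ after $s_q$ violate the bound in Lemma 4(a) with conditional probability $o(1/\Lambda)$. Up to $s_q$, both walks are $o(\sqrt n)$ on $G_1$. Including the independent event $F_b'$, we get
$$\mathbb P_\theta(E_0\cap F_a\cap F_b\cap F_b')\ge p,\qquad p=(s/n)^{1/2}T^{-o(1)}.$$

If $\mathbb P_\theta(W\ge n/\Lambda^3)\ge p/2$ throughout the test interval, then $I\ge T^{-o(1)}\sqrt s$, as required. Otherwise, (4) gives a point $\theta$ in the interval and a value $k=2^js<n$ such that
$$\mathbb P_\theta(E_k\cap F_a)\gtrsim p/L,$$
where $E_k$ is the event that $K$ reaches $k/\Lambda^3$ while $t_a<2k$.

The event $E_k$ involves no entry of the $a$ stack after the $2k$th. Given those entries with $|Z_a(2k)|\lesssim L\sqrt k$, Lemma 4(b) bounds the probability of $F_a$ by $CL\sqrt{k/n}$. Hence $\mathbb P_\theta(E_k)\ge(s/k)^{1/2}T^{-o(1)}$. Applying (3) over $|x|\le1/(L\sqrt k)$ gives
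$$I\ge T^{-o(1)}\frac1{L\sqrt k}\Big(\frac sk\Big)^{1/2}\frac{k}{\Lambda^3}=T^{-o(1)}\sqrt s.\qquad∎$$

### 4.4. Policies That Obey the Rules

All our policies start in the same way. Let $\mathcal H$ consist of the boundary hyperplanes $\theta_j=\varepsilon$ and the hyperplanes $r_e=r_{e'}$ for which $r_e-r_{e'}$ is nonconstant.

*Localization.* Offer the full assortment, which both rules permit. After $i$ periods, consider the open box of radius $10L/\sqrt i$ around the empirical shares, within the affine hull of the simplex. Stop as soon as this box meets at most one member of $\mathcal H$, and let $t_0$ be the number of periods used.

On $G_1$, the event $t_0>i$ puts $\theta$ within $O(L/\sqrt i)$ of two distinct hyperplanes. This has prior probability $O(L^2/i)$, so
$$\mathbb E\,t_0=O(L^3).\tag{5}$$

If one assortment is optimal throughout the part of the box in $\Theta$, act myopically from then on. Otherwise the box lies in $\Theta$, and assortments $a,b$ are optimal on its two sides. Write $D=r_b-r_a$ and $M=D(\bar\theta)$. By (1), $\bar\theta$ stays in the box on $G$. Thus $a$ is myopic when $M\le0$, and $b$ is myopic when $M\ge0$. If $\bar\theta$ ever leaves the box, act myopically from then on.

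*Resolution.* The comparison is *resolved* once $D$ has a constant strict sign on $\mathcal C$. From then on, act myopically. By (M2), these myopic continuations contribute $o(1)$ regret in total.

Below, $D$ also denotes $D(\theta)$. On $G$, resolution occurs once each of $a,b$ is not hidden from some assortment that has been offered $CL^2/D^2$ times. The random variable $D$ has a bounded density, so
$$\mathbb E\min\{T|D|,\ L^2/|D|\}=O(L^3).\tag{6}$$
Since $(a,b)$ depends on the data, we sum such bounds over the finitely many possible pairs.

*Fallback.* Offer the full assortment until resolution, or for $n=\lceil T^{2/3}\rceil$ periods if that is sooner, and then act myopically. By (M2), we may bound its cost by that of committing to an assortment optimal at some point of $\mathcal C$. On $G$, that cost is at most a constant times
$$\rho(\theta)=\min\{n,L^2/D^2\}+T|D|\,\mathbf 1\{|D|\le CL/\sqrt n\},\qquad
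\mathbb E\rho=O(L^2T^{1/3}).\tag{7}$$

**Proposition 1.** *We have $R_T^*=O(L^3)$ and $R_T^I,R_T^V=O(L^2T^{1/3})$. If $\gamma\ge\min\{A/2,A-\phi\}$, then $R_T^I=O(L^3)$.*

**Proof.** An unrestricted firm alternates $a$ and $b$ until resolution. Apply (5) and (6). The fallback obeys both rules and gives the second claim.

In the last case, Lemma 1(a) gives $r^*(\theta)=\sum_j(A\theta_j-\phi)^+$. We can therefore take $b$ to consist of singletons and $a$ to be $b$ plus one singleton. Then $a$ is at least as informative as both. Offer it until resolution and apply (6). ∎

**Proposition 2.** *If the parameters are generic and $\varepsilon>0$, then $R_T^V\le T^{2/9+o(1)}$.*

**Proof.** After localization, label the pair so that $|a|\ge|b|$. Then $a$ is always permitted. If $|a|=|b|$, alternate the two until resolution. If $b$ is not hidden from $a$, offer $a$ until resolution. Both cases cost $O(L^3)$.

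Otherwise take $j$ from Lemma 2. Let $z$ consist of the product $[j,j+1]$ and singletons at all other locations. Since $a$ is not the full assortment, $|z|=N-1\ge|a|$, so $z$ is always permitted. Also, $P(z)$ refines $P(b)$.

Put $R=\lceil T^{2/9}\rceil$, and offer $z$ for $u_0=Rt_0$ periods. Write $u=u_0+t_b$. Until resolution, take the first applicable action in each period:

1. If $u<\Lambda^3t_a$, declare *failure* and switch to the fallback.
2. If $M\ge0$ and $u<Rt_a$, offer $b$.
3. Offer $a$.

This policy obeys the variety rule. By (5), the offers of $z$ cost $O(RL^3)$. On $G$, before resolution or failure, $t_a\lesssim L^2/D^2$ and $t_b\le Rt_a$. By (6), actions 2 and 3 also cost $O(RL^3)$.

We will show that, conditional on $\theta$ and the stack of the full assortment,
$$\mathbb P(\text{failure and }G)\le R^{-1/2}T^{o(1)}.\tag{8}$$
By (7), the fallback then costs at most $R^{-1/2}T^{1/3+o(1)}=T^{2/9+o(1)}$, which completes the proof.

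*The posterior mean.* Localization gives $\theta_l-\varepsilon\ge9L/\sqrt{t_0}$ for every $l$, and $\mathcal C$ lies within $2L/\sqrt{t_0}$ of $\theta$ in every coordinate. Thus Lemma 3 applies with singleton sets $J$ and $1/\delta\lesssim\sqrt{t_0}$. Write $i=t_a$, and suppose that $i\ge\Lambda^3t_0$ and $u\ge\Lambda^3i$.

First let $i\le u_0/\Lambda^3$. Take $\mathcal S=\{a,b,z\}$, and let $v$ be $+1$ at $j$, $-1$ at $j+1$, and zero elsewhere. The terms for $b$ and $z$ in Lemma 3 vanish. Let $S,S'$ be the distinct cells of $P(a)$ containing $j,j+1$, and put $\psi=\mathbf 1_S/\theta(S)-\mathbf 1_{S'}/\theta(S')$. Then
$$\psi\cdot(\bar\theta-\hat\theta^a)=O\big((L^2+L\sqrt{t_0})/i\big).$$
Applying (1) to $z$ gives $\bar\theta-\theta=yv+O(L/\sqrt{u_0})$ for a scalar $y$. Both $\psi\cdot v$ and $(g_b-g_a)\cdot v$ are bounded away from zero. Solving for $y$ yields
$$M=D+Z(i)/i+O\big(L\Lambda^{-3/2}i^{-1/2}\big),\tag{9}$$
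where $Z$ is the walk with increments $\frac{(g_b-g_a)\cdot v}{\psi\cdot v}\,\psi\cdot(X_l^a-\theta)$.

Next let $i\ge\Lambda^3u_0$. Take $\mathcal S=\{a,b\}$, so $K\le2u_0$. Define $\psi_a$ and use the first choice of $v$ as in Step 1 of Theorem 1. The spanning-tree construction does not require a forest. Lemma 3 gives
$$\psi_a\cdot(\bar\theta-\theta)=Z_a(i)/i+O\big((L^2+L\sqrt{u_0})/i\big).$$
The vector $g_b-g_a+\psi_a$ is constant on the cells of $P(b)$. By (1), its contribution to $M-D$ is $O(L/\sqrt u)$. Thus (9) holds again, now with $Z=-Z_a$.

In both ranges, $Z$ is a mean-zero walk built from the $a$ stack. Its increments are bounded and have variance bounded below, because $\varepsilon>0$ and $a$ is hidden from $b$.

*The probability of failure.* Suppose $G$ holds and failure occurs at $t_a=i_*$. Choose a power of two $k$ with $k\le i_*<2k$. We have $i_*>Rt_0/\Lambda^3$. We also have $u\ge\Lambda^3(i_*-1)\ge i_*$, because failure was not declared earlier. As the comparison is unresolved, $|D|\lesssim L/\sqrt k$.

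Consider the indices
$$\Lambda^7k/R\le i\le k/\Lambda^4,\qquad i\notin(u_0/\Lambda^3,\ \Lambda^3u_0).\tag{10}$$
Each satisfies $i\ge\Lambda^3t_0$, $i<i_*$, and $|D|=o(1/(\Lambda\sqrt i))$.

If $Z(i)\ge\sqrt i/\Lambda$ at such an index, then (9) gives $M>0$ for as long as $t_a=i$. The policy therefore offers $b$ until $u\ge Ri\ge\Lambda^7k$. This rules out failure at $i_*$. Hence $Z(i)<\sqrt i/\Lambda$ throughout (10).

The set (10) consists of at most two intervals, one in each range. It contains $q=\log_\Lambda R-O(1)$ blocks $[i_0,\Lambda i_0]$ with disjoint interiors. Condition on the entries through $i_0$, with $|Z(i_0)|\lesssim L\sqrt{i_0}$ as required by $G_1$. By Lemma 4(b), the walk stays below $\sqrt i/\Lambda$ on that block with probability at most $CL/\sqrt\Lambda$.

The $a$ stack is independent of the localization data, given $\theta$. Multiplying over blocks and summing over the $O(L)$ choices of $k$ bounds the left side of (8) by
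$$O(L)\,(CL/\sqrt\Lambda)^q=R^{-1/2}T^{o(1)},$$
since $q=O(\sqrt L)$. ∎

## 5. The Cost of the Two Rules

The expected profit lost by adopting a rule is $m(R_T^I-R_T^*)$ or $m(R_T^V-R_T^*)$. Since $R_T^*=O(\log^3T)$, each polynomial rate below is also the rate of that loss.

**Theorem 2.** *Consider the model of §2.*

(a) *If $\gamma\ge\min\{A/2,A-\phi\}$, then $R_T^I=O(\log^3T)$. Otherwise, for every sufficiently small fixed $\varepsilon\ge0$,*
$$R_T^I=T^{1/3+o(1)}.$$

(b) *If two consecutive gaps are smaller than $A/2$ and $\phi\le\gamma/6$, then $R_T^V\ge T^{2/9-o(1)}$ for every sufficiently small fixed $\varepsilon\ge0$. If, in addition, the parameters are generic and $\varepsilon>0$, then*
$$R_T^V=T^{2/9+o(1)}.$$

**Proof.** The upper bounds are Propositions 1 and 2.

For the lower bound in (a), take the crossing from Lemma 1(b). The informativeness rule forces $V_{ab}=V_{ba}=0$. Apply Theorem 1(a) with $\nu=2/3$, for which $\lambda=1+o(1)$.

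For (b), take the crossing from Lemma 1(c). The variety rule forces $V_{ab}=0$. Apply Theorem 1(b) with $\nu=2/3$ and $\mu=4/9$. Both terms in the minimum have order $T^{2/9}$. ∎

The same trade-off describes how the unrestricted firm explores.

**Corollary 1.** *If $(a,b)$ is a crossing, every Bayes-optimal policy has $V_{ab}=T^{1/2+o(1)}$. Its expected total number of nonmyopic periods is also $T^{1/2+o(1)}$.*

**Proof.** Fix a small $\eta>0$, and apply Theorem 1(b) with $\nu=1-\eta$ and $\mu=1-2\eta$. The right side is $T^{1/2-\eta-o(1)}$, whereas $\lambda\,\mathrm{Reg}\le T^{1/2-3\eta/2+o(1)}$. Since $\eta$ is arbitrary, $V_{ab}\ge T^{1/2-o(1)}$.

For the upper bound, $\theta$ is within $T^{-1/2}$ of $\mathcal H$ with probability $O(T^{-1/2})$. Outside this event, every suboptimal assortment loses $\gtrsim T^{-1/2}$, and all optimal assortments have the same profit function. In a nonmyopic period, either the offered assortment or the myopic one is therefore suboptimal. By (M1), the expected number of such periods is $O(\sqrt T(1+\mathrm{Reg}))=T^{1/2+o(1)}$. ∎

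**Example 2.** The value-of-learning study of Ulu et al. (2012, §5.2) has $A=12$, gaps $4,4,8$, $\phi=3/14$, and Dirichlet priors with $\alpha_j\ge1$. Both lower bounds in Theorem 2 apply to it. As the horizon grows, its optimal policy spends $T^{1/2+o(1)}$ periods, in expectation, offering fewer products than the myopic assortment.

## 6. Conclusion

The newsvendor's "stock more" rule loses nothing. Its two natural translations to assortments can both lose a polynomial amount, at different rates. Requiring at least as much information can prohibit tests in both directions between two close competitors, and this produces the exponent $1/3$. Requiring at least as much variety prohibits only one direction. The firm can then partly evade the rule by timing its experiments, which produces the exponent $2/9$.

Our upper bound for the variety rule needs generic parameters and a positive minimum share. When either is absent, we prove only that the exponent lies between $2/9$ and $1/3$ under the remaining conditions of Theorem 2(b). Closing that gap, and determining the subpolynomial factors, remain open.
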